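# Compositional Curvature Bounds Cost Exactly One Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

The second derivative (curvature) of a neural network can be bounded by a recursion over its layers, and the bound can be penalized during training. In this paper, we ask which functions remain approximable when this bound is kept small, with no restriction on depth, width, or activation functions. First, we show that such networks are not universal: in every dimension $n\ge2$, there are functions of bounded curvature that can only be approximated by networks whose bounds diverge. Next, we determine the exact loss for every $n\ge5$. Approximating the functions of bounded curvature to accuracy $\varepsilon$ requires a bound of $\varepsilon^{-1/4+o(1)}$, and this is attained. More generally, a budget $B$ yields the worst-case error $B^{-2s/(3-s)+o(1)}$ on functions with $1\le s<3$ derivatives. Finally, for $s>3$, a constant budget and two nonlinear layers achieve every accuracy. Certifying two derivatives layer by layer therefore costs exactly one more.

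## 1 Introduction

Safety guarantees for a neural network usually rest on a bound computed from its weights. For a smooth model $f$, a useful quantity is the curvature constant, the least $L_{Df}$ with

$$\|Df(x)-Df(y)\|\le L_{Df}\|x-y\|\qquad\forall x,y.$$

Entesari et al. (2024) bound this constant by a recursion over the layers and use the result as a regularizer. They propose it for robust classification and learning-based control, and they name tighter bounds for deeper networks as the next goal.

Penalizing a bound restricts the model to functions on which the *bound* is small. Looseness on a particular network would be harmless if another network computed nearly the same function with a tight bound. The basic question is therefore whether every function of small curvature can be approximated by networks of small *certified* curvature.

**Our Contributions:** We answer this question in the negative and determine the size of the loss.

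- We prove that certified curvature must diverge for a generic function of bounded curvature, already in dimension two. This holds at any depth and width, with exact Lipschitz constants in the recursion, and with a separately designed activation for every neuron.
- For $n\ge5$, we find the exact exponent of the trade-off between certified curvature and approximation error, for every smoothness $1\le s<3$. The exponent does not depend on $n$.
- We show that the obstruction disappears above three derivatives. Two nonlinear layers reach this threshold in every dimension, whereas one layer needs at least $(n+3)/2$ derivatives.

### 1.1 Related Work

**Curvature Bounds:** Singla & Feizi (2020) bound the Hessian of scalar feedforward networks. Entesari et al. (2024) introduce the recursion studied here. Sharifi & Fazlyab (2024) develop local bounds, and Entesari & Fazlyab (2026) extend the compositional approach to the third derivative. Wei et al. (2026) use Hessian bounds to learn Lyapunov functions, and Bagrow (2026) studies curvature penalties for learned activations. These works bound the derivatives of a given network. We study the best bound over all networks that approximate a given function.

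**Expressivity of Certified Networks:** Norm constraints can limit ReLU networks (Huster et al., 2018), but a change of activation restores universality for Lipschitz functions under suitable matrix norms (Anil et al., 2019). Interval-certified networks are also universal (Baader et al., 2020). For curvature, we show that no choice of activation has this effect. Jiao et al. (2023) give approximation rates for norm-constrained ReLU networks, with exponents that deteriorate with the dimension.

**Superpositions and Ridge Functions:** Vitushkin (1954) showed that smooth functions need not be finite superpositions of equally smooth functions of fewer variables. Maiorov (1999) proved sharp lower bounds for sums of a given number of ridge functions. Our lower bound is in this tradition, but it places no limit on the number of terms or compositions. We use the Fourier-slice view of shallow networks (Ongie et al., 2020) and the Rudin–Shapiro polynomials (Rudin, 1959). Our constructions borrow shifted grids (Yarotsky, 2018), norm-preserving sorting (Anil et al., 2019), and a universal activation (Maiorov & Pinkus, 1999).

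### 1.2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Lip}$ for the Lipschitz constant. The input domain is $\Omega=[0,1]^n$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $n$ and on the exponents $s,\eta$ under discussion.

For $s\ge1$, the space $C^s$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded, those of the top order being Hölder continuous with exponent $s-\lceil s\rceil+1$. Its unit ball on $\Omega$ is $\mathcal F_s$. With this convention, $C^2$ is the space of functions of bounded curvature.

We use the following standard consequence of the Whitney extension theorem and the inequalities of Jackson and Bernstein. Every $f\in\mathcal F_s$, and every $2\pi$-periodic $f$ of $C^s$ norm at most one, can be written as

$$f=\sum_{\lambda=1,2,4,\dots}f_\lambda,\qquad \|\partial^\alpha f_\lambda\|_\infty\lesssim\lambda^{|\alpha|-s}\quad(|\alpha|\le4),\tag{1}$$

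where $f_\lambda$ is a real trigonometric polynomial with frequencies in $\mathbb Z^n\cap[-\lambda,\lambda]^n$. All proofs are in Appendix A.

## 2 Expressivity of Curvature-Controlled Networks

### 2.1 Compositional Certificates

A network is a composition $N=h^{K-1}\circ\cdots\circ h^0:\mathbb R^n\to\mathbb R$ of layers

$$h(u)=Hu+G\,\Phi(Wu)+b,\qquad \Phi(z)=(\phi_i(z_i))_i .$$

Each neuron may have its own activation $\phi_i$, with $\mathrm{Lip}(\phi_i')\le\mu_i<\infty$. In a *$\phi$-network*, every activation is a translate of one function $\phi$. Let $G_i$ be the $i$-th column of $G$ and $W_i$ the $i$-th row of $W$. Define

$$\kappa(h)=\sup_{\|u\|=\|v\|=1}\sum_i\mu_i|\langle G_i,v\rangle|\langle W_i,u\rangle^2,\qquad 
\gamma(h)=\sup_{\|d\|\le1}\|G\,\mathrm{diag}(\mu_id_i)\,W\|_F .$$

When the $\mu_i$ are equal, $\gamma(h)\|W\|$ is the vectorized layer bound in Theorem 3.8 of Entesari et al. (2024).

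**Lemma 2.1 (Layer constants).** *For all $u,u',v$,*

$$\sum_i\mu_i|\langle G_i,v\rangle|\,|\langle W_i,u\rangle|\,|\langle W_i,u'\rangle|\le\kappa(h)\|v\|\|u\|\|u'\|.\tag{2}$$

*Hence $\mathrm{Lip}(Dh)\le\kappa(h)$. Moreover, $\kappa(h)$ is at most each of the $\ell_2$ layer bounds in Proposition 3.5 and Theorems 3.8 and 3.9 of Entesari et al. (2024).*

Let $F_k=h^{k-1}\circ\cdots\circ h^0$, with $F_0$ the identity, and set

$$L_k=\mathrm{Lip}(F_k|_\Omega),\qquad \ell_k=\sup_{x\in\Omega}\|Dh^k(F_k(x))\|,\qquad M_k=\prod_{j>k}\ell_j,\qquad\kappa_k=\kappa(h^k).$$

The compositional recursion is $\Lambda_0=0$, $\Lambda_{k+1}=\kappa_kL_k^2+\ell_k\Lambda_k$. By the chain rule, $\Lambda_k$ bounds the curvature of $F_k$ on $\Omega$. The *ideal certificate* is its final value,

$$\Lambda(N)=\sum_{k=0}^{K-1}\kappa_kL_k^2M_k .\tag{3}$$

It uses exact Lipschitz constants, so no improvement in Lipschitz estimation can reduce it.

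For a $\phi$-network, the *computed certificate* $\overline\Lambda(N)$ is the output of Algorithm 1 of Entesari et al. (2024), run with the layer bound $\gamma(h)\|W\|$. That algorithm replaces $\ell_k$ and $L_k$ by loop-transformation upper bounds (LipLT; Fazlyab et al., 2023). Thus $\Lambda(N)\le\overline\Lambda(N)$.

### 2.2 The Price of Certification

For a budget $B$, define the worst-case approximation error

$$E_s(B)=\sup_{f\in\mathcal F_s}\ \inf_{\Lambda(N)\le B}\|f-N\|_{L^\infty(\Omega)}.$$

Define $\overline E_s(B)$ in the same way, with the infimum over $\phi_*$-networks satisfying $\overline\Lambda(N)\le B$. Here $\phi_*$ is one fixed monotone activation, given in Lemma 4.3. Then $E_s\le\overline E_s$. We prove lower bounds for $E_s$ and upper bounds for $\overline E_s$.

**Theorem 2.2 (Price of compositional certification).** *Let $n\ge5$.*

1. *If $1\le s<3$, then both $E_s(B)$ and $\overline E_s(B)$ equal $B^{-\frac{2s}{3-s}+o(1)}$ as $B\to\infty$.*
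2. *If $s>3$, then both vanish once $B$ exceeds a constant depending only on $n$ and $s$.*

At $s=2$, accuracy $\varepsilon$ costs a certificate of $\varepsilon^{-1/4+o(1)}$, although the target has curvature $O(1)$. The loss is due entirely to the certificate. Shallow tanh networks approximate smooth functions together with their second derivatives (Hornik, 1991), so the *true* curvature on $\Omega$ can be kept bounded.

Universality already fails in the plane, and it fails for most functions.

**Theorem 2.3 (Non-universality).** *Let $n\ge2$, $p=\min\{1,\frac{n-1}4\}$, and $2\le s<2+p$. The functions that are uniform limits of networks $N_j$ with $\sup_j\Lambda(N_j)<\infty$ form a meagre subset of $C^s(\Omega)$.*

The condition $n\ge2$ is necessary, since a univariate function of bounded curvature is a single neuron.

## 3 Lower Bounds for Sequential Neural Networks

In this section, $n\ge2$ and $p$ is as in Theorem 2.3. Fix a network that is nonconstant on $\Omega$, and write

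$$\Lambda=\Lambda(N),\qquad a=\max\{1,\ \Lambda/\mathrm{Lip}(N|_\Omega)\}.$$

We show that below the length scale $1/a$ the network behaves like a shallow one, whatever its depth.

### 3.1 Anchored Shallow Approximations

Define the backpropagated vectors by $v_{K-1}=1$ and $v_{k-1}(x)=Dh^k(F_k(x))^\top v_k(x)$. They satisfy $\|v_k\|\le M_k$ on $\Omega$.

**Lemma 3.1.** *On $\Omega$, $\mathrm{Lip}(DF_k)\le aL_k$ and $\mathrm{Lip}(v_k)\le aM_k$ for $0\le k<K$.*

For an anchor $y\in\Omega$, let $T_{k,y}(x)=F_k(y)+DF_k(y)(x-y)$ and

$$R_y(x)=\sum_k\big\langle v_k(y),\,G^k\Phi^k(W^kT_{k,y}(x))\big\rangle .$$

As a function of $x$, this is a network with one nonlinear layer.

**Lemma 3.2 (Anchored shallow approximation).** *For each $y\in\Omega$ there is an affine function $A_y$ such that*

$$|N(x)-R_y(x)-A_y(x)|\le\tfrac12\Lambda a\|x-y\|^3\qquad\forall x\in\Omega .$$

The cubic remainder is the source of the threshold $s=3$.

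### 3.2 An Oscillating Test Function

Define sign sequences by $P_0=Q_0=(1)$, $P_{m+1}=(P_m,Q_m)$, and $Q_{m+1}=(P_m,-Q_m)$. For $j\in\{0,\dots,2^m-1\}^n$, let $\sigma_j=\prod_lP_m(j_l)$. Fix a nonzero $\beta\in C_c^\infty((0,1)^n)$. For $\delta=2^{-m}$ with $m\ge1$, set

$$\nu_\delta(x)=\sum_j\sigma_j\,(\partial_1^2\beta)(x/\delta-j).$$

On each dyadic cube of side $\delta$, this function is orthogonal to affine functions. On larger cubes, it is nearly orthogonal to every neuron.

**Lemma 3.3 (Ridge correlations).** *Let $Q\subseteq\Omega$ be a dyadic cube of side $t\ge\delta$, let $z,\tilde z$ be affine functions, and put $r=\frac{n-1}2$. For every $\psi:\mathbb R\to\mathbb R$ for which the respective right-hand side is finite,*

$$\Big|\int_Q\nu_\delta\,\psi(z)\Big|\lesssim|Q|\,(\delta/t)^r\,\delta^2\,\mathrm{Lip}(\psi')\,\|\nabla z\|^2,\tag{4}$$

$$\Big|\int_Q\nu_\delta\,\psi(z)\,\tilde z\Big|\lesssim|Q|\,(\delta/t)^r\,\delta\,\mathrm{Lip}(\psi)\,\|\nabla z\|\,\sup_Q|\tilde z|.\tag{5}$$

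Lemma 3.2 is accurate on small cubes, while Lemma 3.3 is strong on large ones. Comparing the anchors of nested cubes combines the two.

**Theorem 3.4 (Correlation bound).** *For every $\delta=2^{-m}$,*

$$\Big|\int_\Omega\nu_\delta N\Big|\lesssim m\,\Lambda\,\delta^2(a\delta)^p .$$

Applying this to targets proportional to $x_1+\delta^s\nu_\delta$ gives the lower bound.

**Corollary 3.5.** *For $1\le s<2+p$ and $B\ge1$,*

$$E_s(B)\gtrsim\big(B^{1+p}\log(2B)\big)^{-\frac{s}{2+p-s}}.$$

**Remark 3.6.** If $K=1$, then (2) and (4) with $Q=\Omega$ give $|\int\nu_\delta N|\lesssim\Lambda\delta^{(n+3)/2}$. Since $\int\nu_\delta^2$ is a positive constant, one layer cannot approximate all of $\mathcal F_s$ within a fixed budget when $s<(n+3)/2$.

## 4 Construction of Networks with Small Certificates

The results of this section hold in every dimension.

### 4.1 Building Blocks

**Definition 4.1.** A layer is *contractive* if $H=0$, $\|G\|\le1$, $\|W\|\le1$, and $|\phi_i'|\le1$ for all $i$. A possibly vector-valued map has *type* $(L,\gamma,K)$ if it is $L$ times a composition of at most $K$ contractive layers, each with $\gamma(h)\le\gamma$.

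**Lemma 4.2 (Composition rules).**

1. *A layer with $H=0$, $|\phi_i'|\le1$, and $\|G\|,\|W\|\le C$, where $C\ge1$, has type $(C^2,\gamma(h),1)$.*
2. *If $N$ has type $(L,\gamma,K)$ and $t>0$, then $x\mapsto tN(x/t)$ has type $(L,\gamma/t,K)$.*
3. *If $N_i$ has type $(L_i,\gamma_i,K_i)$, then $N_2\circ N_1$ has type $(L_1L_2,\max\{\gamma_1,L_1\gamma_2\},K_1+K_2)$.*
4. *The direct sum $(u_i)_i\mapsto(N_i(u_i))_i$ of any finite family has type $(\max L_i,\max\gamma_i,\max K_i)$.*

**Lemma 4.3 (One activation suffices).** *There is an activation $\phi_*$ with $0\le\phi_*'\le1$ and $\mathrm{Lip}(\phi_*')\le\frac12$ that has the following property. Every scalar map of type $(L,\gamma,K)$ with $\gamma>0$ is a locally uniform limit of $\phi_*$-networks with at most $K$ layers and $\overline\Lambda\le2L\gamma K$.*

### 4.2 Functions with More Than Three Derivatives

**Theorem 4.4 (Two-layer construction).** *Let $s>3$. Every $2\pi$-periodic function of $C^s$ norm $O(1)$ is a uniform limit on $\mathbb R^n$ of maps of type $(O(1),O(1),2)$.*

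The first layer computes Fourier features. Reading the component $f_\lambda$ from them directly can lose a factor $\lambda^{n/2}$. We instead read $\lambda^n$ modulated copies of $f_\lambda$. These form a nearly orthogonal system, so they fit in one weight matrix of small spectral norm. The second layer demodulates the copies and adds them.

### 4.3 Rougher Functions

A rough target becomes smooth after we truncate (1) and magnify the input. This enlarges the domain. The next result shows that a large domain is almost free, because each input can be routed to a subnetwork responsible for its own cell.

**Proposition 4.5 (Large domains).** *Let $0<\eta<1$ and $D\ge2$. Every $g$ of $C^{3+\eta}(\mathbb R^n)$ norm $O(1)$ is a uniform limit on $[0,D]^n$ of maps of type $(P,P,O(D^\eta))$, where $P=O\big((\log D)^{O(1)}\big)$.*

**Theorem 4.6.** *For $1\le s<3$ and every $\eta>0$, $\ \overline E_s(B)\lesssim B^{-\frac{2s}{3-s}+\eta}$ for all $B\ge1$.*

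### 4.4 Comparison with Existing Approaches

The lower bound applies to every activation with a Lipschitz derivative, including tanh, softplus, and ELU. It covers the sequential recursion with any Lipschitz estimator and any of the three layer bounds in Lemma 2.1. It does not cover bounds that track the downstream gain of each neuron separately, as in Singla & Feizi (2020). It also does not cover bounds that use the operating point of each neuron, such as the anchored bounds of Entesari et al. (2024).

The upper bound uses the vectorized layer bound and a specially designed activation. For a prescribed activation such as tanh, the loss may be larger. We make no attempt to control the width, or the dependence of the constants on $n$.

## 5 Conclusion

We determined the expressive cost of certifying curvature layer by layer. For $n\ge5$, the threshold for approximation with a bounded certificate is three derivatives, and below it the optimal error is $B^{-2s/(3-s)+o(1)}$. Depth, width, new activations, and better Lipschitz estimates cannot remove this cost. A universal certificate must use information that (3) discards. The endpoint $s=3$, the exact exponents for $n\in\{2,3,4\}$, and the exact exponents for standard activations remain open.

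## Impact Statement

This work is theoretical. It describes limits of a certification method and does not affect the soundness of the certificates that the method produces.

## A Theorems and Proofs

**Proof of Lemma 2.1.** Inequality (2) is Cauchy–Schwarz with weights $\mu_i|\langle G_i,v\rangle|$. For $u'=u_1-u_2$, its left-hand side bounds $|v^\top(Dh(u_1)-Dh(u_2))u|$. Hence $\mathrm{Lip}(Dh)\le\kappa(h)$.

For unit vectors $u,v$, let $d_i=\mathrm{sign}(\langle G_i,v\rangle)\langle W_i,u\rangle$, so that $\|d\|\le\|W\|$. The sum defining $\kappa(h)$ equals

$$v^\top G\,\mathrm{diag}(\mu_id_i)Wu\le\gamma(h)\|W\|.$$

This gives the comparison with Theorem 3.8 of Entesari et al. (2024), which also states that its bound is at most that of their Proposition 3.5. If $G=I$ and $\mu_i=\mu$, the sum is at most

$$\mu\sum_i|v_i|\,\|W_i\|\,|\langle W_i,u\rangle|\le\mu\,\|\mathrm{diag}(\|W_i\|)W\|,$$

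which is the bound of their Theorem 3.9. ∎

**Proof of Lemma 3.1.** Let $L=\mathrm{Lip}(N|_\Omega)>0$. The chain rule gives $L\le L_k\ell_kM_k$ for every $k$, and the recursion gives $\Lambda\ge\Lambda_k\ell_kM_k$. Therefore

$$\mathrm{Lip}(DF_k)\le\Lambda_k\le\Lambda L_k/L\le aL_k.$$

The vector $v_k(x)$ is a product of the transposed Jacobians of the layers $j>k$. The $j$-th factor has norm at most $\ell_j$ and is $\kappa_jL_j$-Lipschitz in $x$. Changing one factor at a time yields

$$\mathrm{Lip}(v_k)\le M_k\sum_{j>k}\frac{\kappa_jL_j}{\ell_j}=M_k\sum_{j>k}\frac{\kappa_jL_j^2M_j}{L_j\ell_jM_j}\le\frac{M_k\Lambda}{L}\le aM_k.\qquad∎$$

**Proof of Lemma 3.2.** Let $\omega_k(u)=\langle v_k(y),h^k(u)\rangle-\langle v_{k-1}(y),u\rangle$. Telescoping gives

$$N(x)=\langle v_{-1}(y),x\rangle+\sum_k\omega_k(F_k(x)).$$

The gradient of $\omega_k$ vanishes at $F_k(y)$ and is $\kappa_kM_k$-Lipschitz. Both $F_k(x)$ and $T_{k,y}(x)$ lie within $L_k\|x-y\|$ of $F_k(y)$. By Lemma 3.1, they differ by at most $\frac12aL_k\|x-y\|^2$. Hence

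$$|\omega_k(F_k(x))-\omega_k(T_{k,y}(x))|\le\tfrac12\,a\,\kappa_kL_k^2M_k\|x-y\|^3 .$$

Sum over $k$, and note that $\sum_k\omega_k(T_{k,y}(x))-R_y(x)$ is affine in $x$. ∎

**Proof of Lemma 3.3.** Translate and rescale so that $\delta=1$ and $Q=[0,M]^n$, with $M=2^k$. Then $|Q|(\delta/t)^r=M^{(n+1)/2}$.

Each aligned block of length $M$ in $P_m$ is $\pm P_k$ or $\pm Q_k$. By induction and the parallelogram law, the trigonometric polynomials with coefficient sequences $P_k$ and $Q_k$ have squared moduli summing to $2M$. Hence $S(\xi)=\sum_j\sigma_je^{-i\xi\cdot j}$, summed over the cells of $Q$, satisfies $|S|\le(2M)^{n/2}$. Bernstein's inequality gives $|\partial_lS|\le M(2M)^{n/2}$.

Let $V=\sum_j\sigma_j\beta(\cdot-j)$, summed over the same cells, and let $U$ be $\tilde zV$ or $\tilde z\,\partial_1V$. The partial derivatives of $\tilde z$ are at most $2\sup_Q|\tilde z|/M$ in absolute value. Since $\widehat V=S\widehat\beta$ and $\widehat\beta$ is a Schwartz function,

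$$|\widehat U(\xi)|\lesssim M^{n/2}\,(1+\|\xi\|)^{-1}\sup_Q|\tilde z| .$$

For a unit vector $\theta$, the marginal $U_\theta(\tau)=\int_{\theta\cdot x=\tau}U$ has Fourier transform $\zeta\mapsto\widehat U(\zeta\theta)$. It is supported in an interval of length at most $\sqrt nM$. Plancherel's theorem and Cauchy–Schwarz give

$$\|U_\theta\|_{L^1}\lesssim M^{(n+1)/2}\sup_Q|\tilde z|.\tag{6}$$

If $\nabla z=0$, both integrals in the lemma vanish. Otherwise, integrate by parts using $\nu_\delta=\partial_1^2V$ on $Q$:

$$\int_Q\nu_\delta\psi(z)=(\partial_1z)^2\int V\psi''(z),\qquad
\int_Q\nu_\delta\psi(z)\tilde z=\partial_1z\int\big(V\,\partial_1\tilde z-\tilde z\,\partial_1V\big)\psi'(z).$$

Apply (6) with $\theta=\nabla z/\|\nabla z\|$ to each term. This proves (4) and (5). ∎

**Proof of Theorem 3.4.** The function $N$ has curvature at most $\Lambda$, and $\nu_\delta$ annihilates affine functions on each cell. Hence $|\int\nu_\delta N|\lesssim\Lambda\delta^2$, which settles the case $a\delta>1$. Assume $a\delta\le1$.

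For dyadic $t\in[\delta,1]$, define

$$I_t=\sum_Q\int_Q\nu_\delta R_{y_Q},$$

where $Q$ ranges over the dyadic cubes of side $t$ and $y_Q$ is the center of $Q$. Lemma 3.2 gives

$$\Big|\int_\Omega\nu_\delta N-I_\delta\Big|\lesssim\Lambda a\delta^3.\tag{7}$$

Next, apply (4) to each neuron of $R_y$. Its preactivation has gradient norm at most $\sum_l|\langle W_i^k,\partial_lT_{k,y}\rangle|$, and $\|\partial_lT_{k,y}\|\le L_k$. Summing over $i$ by (2) and over $k$ by (3) gives

$$|I_t|\lesssim\Lambda\delta^2(\delta/t)^r.\tag{8}$$

To compare consecutive scales, let $Q$ have side $t\le\frac12$ and center $y$, and let $y'$ be the center of its parent. For $\tau\in[0,1]$, put

$$\dot v_k=v_k(y)-v_k(y'),\quad \dot T_k=T_{k,y}-T_{k,y'},\quad v_k^\tau=v_k(y')+\tau\dot v_k,\quad T_k^\tau=T_{k,y'}+\tau\dot T_k .$$

Then $\|v_k^\tau\|\le M_k$ and $\|\partial_lT^\tau_k\|\le L_k$. Lemma 3.1 gives $\|\dot v_k\|\lesssim aM_kt$. It also gives $\sup_Q\|\dot T_k\|\lesssim aL_kt^2$, because both affine maps are within $O(aL_kt^2)$ of $F_k$ on $Q$. With $z^\tau_{k,i}=\langle W_i^k,T_k^\tau\rangle$, we have

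$$R_y-R_{y'}=\int_0^1\sum_{k,i}\Big[\langle G^k_i,\dot v_k\rangle\,\phi_{k,i}(z_{k,i}^\tau)+\langle G^k_i,v_k^\tau\rangle\,\phi_{k,i}'(z_{k,i}^\tau)\,\langle W^k_i,\dot T_k\rangle\Big]d\tau .$$

Apply (4) to the first term and (5) to the second. In the second, bound $\sup_Q|\langle W_i^k,\dot T_k\rangle|$ by the sum of its absolute values at the $2^n$ vertices of $Q$. Every resulting sum over $i$ has the form (2), so

$$\Big|\int_Q\nu_\delta(R_y-R_{y'})\Big|\lesssim|Q|\,(\delta/t)^r\sum_k\kappa_kL_k^2M_k\,a\,(\delta^2t+\delta t^2).$$

Since $\delta\le t$, summing over $Q$ yields

$$|I_t-I_{2t}|\lesssim\Lambda a\delta^3(t/\delta)^{2-r}.\tag{9}$$

Note that $2p=\min\{2,r\}$. Combining (7), (8), and at most $m$ instances of (9), we obtain for every dyadic $t\in[\delta,1]$

$$\Big|\int_\Omega\nu_\delta N\Big|\lesssim m\Lambda a\delta^3(t/\delta)^{2-2p}+\Lambda\delta^2(\delta/t)^{2p}.$$

Choose the largest dyadic $t\le\sqrt{\delta/a}$. It lies in $[\delta,1]$, and $t/\delta$ is comparable to $(a\delta)^{-1/2}$. Both terms are then $O(m\Lambda\delta^2(a\delta)^p)$. ∎

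**Proof of Corollary 3.5.** The bumps in $\nu_\delta$ have disjoint supports. Hence $f=c(x_1+\delta^s\nu_\delta)$ belongs to $\mathcal F_s$ for a constant $c>0$ independent of $\delta$. It satisfies $f(e_1)-f(0)=c$ and $\int\nu_\delta f=c\,\delta^s\|\partial_1^2\beta\|_{L^2}^2$.

Suppose that $\Lambda(N)\le B$ and $\|N-f\|_\infty\le c'\delta^s$, for a sufficiently small constant $c'$. Then $\mathrm{Lip}(N|_\Omega)\ge c/2$, so $a\lesssim B$. Also $\int\nu_\delta N\gtrsim\delta^s$. Theorem 3.4 now gives

$$1\lesssim\log(1/\delta)\,B^{1+p}\,\delta^{2+p-s}.$$

This is false for the largest dyadic $\delta\le c''(B^{1+p}\log(2B))^{-1/(2+p-s)}$, if $c''$ is a sufficiently small constant. For that $\delta$, we conclude that $E_s(B)\ge c'\delta^s$. ∎

**Proof of Theorem 2.3.** On $C^s(\Omega)$, consider the linear functionals

$$\mathcal T_mf=m^{-1}\delta^{-2-p}\int\nu_\delta f,\qquad\delta=2^{-m}.$$

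Testing on $\delta^s\nu_\delta$ shows that $\|\mathcal T_m\|\to\infty$. By the Banach–Steinhaus theorem, the set $\{f:\sup_m|\mathcal T_mf|<\infty\}$ is meagre. It contains the constants. If a nonconstant $f$ is a uniform limit of networks with bounded certificates, then their Lipschitz constants are eventually bounded below. Their values of $a$ are therefore bounded, and Theorem 3.4 places $f$ in this set. ∎

**Proof of Lemma 4.2.** For (1), replace $G,W,\phi_i,b$ by $G/C$, $W/C$, $\phi_i(C\,\cdot)/C$, $b/C^2$. This divides the layer by $C^2$ and $\gamma(h)$ by $C$.

For (2), replace every activation by $t\phi_i(\cdot/t)$ and every bias by $tb$.

For (3), write $N_2\circ N_1=L_1\,\widetilde N_2\circ(N_1/L_1)$ with $\widetilde N_2(u)=N_2(L_1u)/L_1$, and apply (2).

For (4), equalize the depths with identity layers, and equalize the factors $L_i$ by shrinking the last layers. The combined layers have block-diagonal $G$ and $W$. Squared Frobenius norms add over blocks, so $\gamma$ of a combined layer is the maximum over its blocks. ∎

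**Proof of Lemma 4.3.** For each positive integer $j$, take a countable uniformly dense family of 1-Lipschitz functions $[-j,j]\to[-1,1]$. Place all of them on disjoint intervals and join them into one 1-Lipschitz function $\mathbb R\to[-1,1]$. Let $\varphi$ be its primitive. Every activation with $|\phi'|\le1$ and $\mathrm{Lip}(\phi')\le1$ is then a locally uniform limit of functions $\varphi(\cdot+b)+c$. Set $\phi_*(t)=(t+\varphi(t))/2$.

Consider a contractive layer with $\gamma(h)\le\gamma$. Increase any zero $\mu_i$ slightly, keeping $\gamma(h)\le\sqrt2\gamma$. Let $\mu=\max_i\mu_i$ and $k_i=\lfloor\mu^2/\mu_i^2\rfloor$. Replace neuron $i$ by $k_i$ copies, each with column $G_i/\sqrt{k_i}$, row $W_i/\sqrt{k_i}$, and activation $\phi_i(\sqrt{k_i}\,\cdot)/\sqrt{k_i}$. The layer map, $\|G\|$, $\|W\|$, and $\gamma(h)$ are unchanged. The new constants $\sqrt{k_i}\mu_i$ lie in $[\mu/\sqrt2,\mu]$. Raising them all to $\mu$ leaves $\gamma(h)\|W\|\le2\gamma$.

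Now replace $G,W,\phi_i$ by $G/\mu$, $\mu W$, $\mu\phi_i(\cdot/\mu)$. This preserves the map, $\|G\|\|W\|$, and $\gamma(h)\|W\|$, and it makes the common constant equal to one. Approximating the activations by shifted copies of $\varphi$ changes only biases.

Since $\varphi(t)=2\phi_*(t)-t$, the result is a $\phi_*$-layer with matrices $(-GW,\,2G,\,W)$. Its vectorized bound is still at most $2\gamma$. For slopes in $[0,1]$, its loop-transformed skip matrix is $-GW+\frac12(2G)W=0$. LipLT therefore returns $\|G\|\|W\|\le1$ for the layer, and the product of these values for a composition. Absorbing $L$ into the last layer gives $\overline\Lambda\le2L\gamma K$. Since all layers are Lipschitz, locally uniform convergence of the layers implies that of the network. ∎

**Proof of Theorem 4.4.** Put $\eta=(s-3)/3$ and $q=n/2+2+\eta$. By (1), it suffices to approximate a finite sum $\sum_\lambda f_\lambda$, with constants independent of the number of terms. Define

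$$u_\lambda=\lambda^{2+2\eta}f_\lambda,\qquad S_\lambda=\lambda^{n/2+1+\eta}.$$

After dividing the target by a constant, we may assume $\|u_\lambda\|_\infty\le\frac12$ for all $\lambda$.

*Step 1: a demodulation identity.* Choose a smooth $\psi$ with $\psi(\alpha+\pi)=-\psi(\alpha)$, $|\psi'|\le1$, and $\psi'=1$ on $[-\frac32,\frac32]$. Choose a smooth $\chi_0\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi_0(\alpha-k\pi/2)=1$. The function

$$\rho(\alpha)=\sum_k(-1)^k\chi_0(\alpha-k\pi)$$

is smooth, $2\pi$-periodic, and has mean zero. Within distance $\frac32$ of $k\pi$, the function $\psi$ has slope $(-1)^k$. For $|u|\le\frac12$, this gives $\psi(\alpha+u\rho(\alpha))-\psi(\alpha)=u\sum_k\chi_0(\alpha-k\pi)$. Consequently,

$$\sum_{\vartheta\in\{0,\pi/2\}}\Big[\psi\big(\alpha+\vartheta+u\rho(\alpha+\vartheta)\big)-\psi(\alpha+\vartheta)\Big]=u .\tag{10}$$

*Step 2: the first layer.* Write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. The first layer outputs $x$, through identity neurons, together with

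$$\mathcal E(x)=\big(\langle\xi\rangle^{-q}\cos(\xi\cdot x),\ \langle\xi\rangle^{-q}\sin(\xi\cdot x)\big)_{\xi\in\mathbb Z^n,\ \|\xi\|\le R}.$$

Use $G=I$, the rows $\langle\xi\rangle^{1-q}\xi$, and the activations $\langle\xi\rangle^{-q}\cos(\langle\xi\rangle^{q-1}t)$ and $\langle\xi\rangle^{-q}\sin(\langle\xi\rangle^{q-1}t)$. Their slopes are at most one, and $\mu_\xi=\langle\xi\rangle^{q-2}$. Uniformly in $R$,

$$\gamma(h)=\max_i\mu_i\|W_i\|\le1,\qquad\|W\|^2\le1+2\sum_\xi\langle\xi\rangle^{4-2q}=O(1).$$

For a smooth real periodic $w$, let $\|w\|_{H^q}^2=\sum_\xi\langle\xi\rangle^{2q}|\widehat w(\xi)|^2$. Its Fourier partial sum over $\|\xi\|\le R$ equals $\langle c(w),\mathcal E(x)\rangle$, where $c(w)$ is linear in $w$ and $\|c(w)\|\le\|w\|_{H^q}$.

*Step 3: the modulated copies.* For $\xi\in\{1,\dots,\lambda\}^n$ and $\vartheta\in\{0,\pi/2\}$, define

$$w_{\lambda,\xi,\vartheta}(x)=u_\lambda(x)\,\rho(\xi\cdot x+\vartheta)/S_\lambda .$$

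Fix $\lambda$, $\vartheta$, and a real vector $(d_\xi)$. For an integer $k\ne0$, the frequencies $k\xi$ are distinct. With normalized measure on the torus, the function $u_\lambda\sum_\xi d_\xi e^{ik\xi\cdot x}$ therefore has $L^2$ norm at most $\|u_\lambda\|_\infty\|d\|$. Its frequencies have size $O(|k|\lambda)$. Since $\widehat\rho(0)=0$ and $\widehat\rho$ decays rapidly,

$$\Big\|\sum_\xi d_\xi w_{\lambda,\xi,\vartheta}\Big\|_{H^q}\lesssim\frac{\|u_\lambda\|_\infty\|d\|}{S_\lambda}\sum_{k\ne0}|\widehat\rho(k)|\,(|k|\lambda)^q\lesssim\lambda^{3+2\eta-s}\|d\|=\lambda^{-\eta}\|d\| .$$

Summing over $\vartheta$ and dyadic $\lambda$, the matrix whose rows are all the vectors $c(w_{\lambda,\xi,\vartheta})$ has spectral norm $O(1)$.

*Step 4: the second layer.* For each $(\lambda,\xi,\vartheta)$, use two neurons with activation $t\mapsto\psi(S_\lambda t+\vartheta)/S_\lambda$:

- The first has preactivation $\xi\cdot x/S_\lambda+\langle c(w_{\lambda,\xi,\vartheta}),\mathcal E(x)\rangle$ and output weight $1/S_\lambda$.
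- The second has preactivation $\xi\cdot x/S_\lambda$ and output weight $-1/S_\lambda$.

The part of $W$ acting on $x$ has squared Frobenius norm $O(\sum_\lambda\lambda^{n+2}S_\lambda^{-2})=O(1)$. Together with Step 3, this gives $\|W\|=O(1)$. Similarly, $\|G\|^2=4\sum_\lambda\lambda^nS_\lambda^{-2}=O(1)$. The matrix $G$ is a single row with $|G_i|\mu_i=\mathrm{Lip}(\psi')$, so

$$\gamma(h)\le\mathrm{Lip}(\psi')\|W\|=O(1).$$

By Lemma 4.2, the network has type $(O(1),O(1),2)$.

As $R\to\infty$, the finitely many Fourier partial sums converge uniformly. By (10) with $\alpha=\xi\cdot x$, the output converges uniformly to $\sum_\lambda\lambda^nS_\lambda^{-2}u_\lambda=\sum_\lambda f_\lambda$. ∎

**Proof of Proposition 4.5.** Call a quantity *moderate* if it is $O((\log D)^{O(1)})$, and call a map *tame* if the first two entries of its type are moderate. By Lemma 4.2, a composition of $O(1)$ tame maps is tame, and so is a direct sum of any number of uniformly tame maps. The following maps are tame and have depth $O(1)$:

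- affine maps of moderate norm;
- coordinatewise activations with moderate bounds on their first two derivatives;
- products of two numbers in a moderate range, computed from $4uv=(u+v)^2-(u-v)^2$ with the square continued linearly outside the range.

We also use the *comparator* $(u,v)\mapsto(\max\{u,v\},\min\{u,v\})$. It rotates by $45^\circ$, takes the absolute value of the difference coordinate, and rotates back. Replacing $|t|$ by $t^2+\frac14$ on $[-\frac12,\frac12]$ makes it a contractive layer with $\gamma(h)\le2$ that is exact whenever $|u-v|\ge1$. This remains true if an input is fixed, an output is discarded, or it acts within a larger space in any orthonormal basis. Any chain of such layers is tame, since the first entry of its type stays equal to one.

*Step 1: cells and messages.* Choose a smooth $\chi$, supported in $[-\frac13,\frac13]^n$, whose translates by $\frac12\mathbb Z^n$ sum to one. This splits $g$ into $2^n$ terms, one for each coset of $\mathbb Z^n$. After a translation, it suffices to approximate

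$$g_0(x)=g(x)\sum_{j\in\mathbb Z^n}\chi(x-j)\qquad\text{on }[0,D+1]^n .$$

Let $J=\lceil1/\eta\rceil$ and $k=\max\{2,\lceil\log_2(D+3)/J\rceil\}$, so that $2^k=O(D^\eta)$. Each relevant index $j$ has an address of $nJk$ bits. Call $x$ *good* if it lies in one of the corresponding cells $j+[-0.4,0.4]^n$.

The *message* of a good $x$ lists the address bits, written as $1$ or $3$, and the numbers $x_l-j_l+2$. It has $O(\log D)$ coordinates, all in $[1,3]$. Each depends on a single $x_l$ and extends across the gaps between cells with first and second derivatives $O(1)$. The message is therefore computed by a tame map.

*Step 2: a splitter.* We construct a tame map of depth $O(2^k)$ with $2^k$ output slots. It sends a message to the slot named by a designated group of $k$ address bits and puts zero in the other slots. It sends the zero vector to zero.

An activation with $0\mapsto0$, $1\mapsto-1$, and $3\mapsto1$, followed by scaling, converts the designated bits to a unit vector $\theta\in\Theta=\{\pm k^{-1/2}\}^k$. The zero input gives $\theta=0$. For each coordinate $c$ of the input, form $u=(2k+c)\theta$.

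Now run through the vectors $e\in\Theta$. At step $e$, compare $\langle u,e\rangle$ with the constant $2k$. Keep the minimum as the new $e$-component of $u$, and append

$$\max\{\langle u,e\rangle,2k\}-2k$$

as the output for slot $e$. Each step is one comparator layer.

If $e\ne\theta$, then $\langle u,e\rangle\le(2k+3)(1-2/k)\le2k-1$. The comparison is exact, $u$ is unchanged, and the output is zero. If $e=\theta$, then $\langle u,e\rangle=2k+c\ge2k+1$. The output is $c$, and $u$ becomes $2k\theta$, to which the preceding estimate still applies. Running this in parallel for all coordinates $c$ gives the splitter.

Apply splitters in $nJ=O(1)$ stages, one for each group of $k$ bits, taking direct sums over the slots of the previous stage. The result is tame and has depth $O(2^k)$. For a good input, slot $j$ contains the message and all other slots contain zero.

*Step 3: local networks.* Extend $y\mapsto\chi(y)g(j+y)$ to be $2\pi$-periodic. By Theorem 4.4, approximate it to any desired accuracy by a map $N_j$ of type $(O(1),O(1),2)$. We may assume $|N_j|\le C$ on $\mathbb R^n$, with $C=O(1)$.

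In slot $j$, recover $y=x-j$ from the message by an affine map. Also compute an indicator $\iota$ by applying to the first coordinate an activation that maps $0$ to $0$ and $[1,3]$ to $1$. Output

$$\iota\cdot\big(N_j(y)+C+nJk+2\big).$$

The direct sum over $j$ is tame. For a good input, exactly one output is nonzero, and it is at least $nJk+2$.

*Step 4: merging.* Merge the outputs along a binary tree with $nJk$ levels, using

$$(o,o')\mapsto\max\{\max\{o,1\},o'\}-1 .$$

This maps $(0,0)$ to $0$. If one input is zero and the other is at least $2$, it returns the latter minus one. In these cases all compared numbers differ by at least one, so the comparators are exact. The tree is tame and has depth $O(\log D)$. After subtracting $C+2$, its output on cell $j$ is $N_j(x-j)$.

At inputs that are not good, the output is still moderate, because the map has a moderate Lipschitz constant and a good point lies within distance $\sqrt n$. Multiply it by $\prod_l\zeta(x_l)$, where $\zeta:\mathbb R\to[0,1]$ is smooth and $1$-periodic, equals one on $\mathbb Z+[-\frac13,\frac13]$, and vanishes outside $\mathbb Z+[-0.4,0.4]$. This cutoff equals one on the support of $g_0$ and vanishes at inputs that are not good. The product therefore approximates $g_0$ on the whole cube. It is tame and has depth $O(2^k+\log D)=O(D^\eta)$. ∎

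**Proof of Theorem 4.6.** Fix $0<\eta<1$ and $0<\delta\le\frac12$. Keeping the terms with $\lambda\le1/\delta$ in (1) causes an error $O(\delta^s)$. For each such $\lambda$, set

$$t=\lambda^{-(3-s)/2},\qquad g_\lambda(y)=\frac{f_\lambda(ty)}{t\lambda^\eta}.$$

Since $1\le s<3$, we have $1\le t\lambda\le\lambda$. By (1) and interpolation between the third and fourth derivatives,

$$\|g_\lambda\|_{C^{3+\eta}}\lesssim\frac{(t\lambda)^{3+\eta}}{t\lambda^{s+\eta}}=t^{2+\eta}\lambda^{3-s}\le1 .$$

Apply Proposition 4.5 to $g_\lambda$ with $D=\max\{2,1/t\}\le2/\delta$, and undo the scaling by Lemma 4.2. We obtain arbitrarily accurate approximations of $f_\lambda$ on $\Omega$ of type

$$\big(P\delta^{-\eta},\ P\delta^{-(3-s)/2},\ O(\delta^{-\eta})\big),$$

where $P$ is polylogarithmic in $1/\delta$. There are $O(\log(1/\delta))$ terms. Copying the input, taking the direct sum, and adding the outputs changes only $P$.

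Lemma 4.3 now gives a $\phi_*$-network with error $O(\delta^s)$ and

$$\overline\Lambda\lesssim\delta^{-(3-s)/2-3\eta}.$$

For large $B$, choose $\delta$ so that this bound equals $B$. For bounded $B$, use the zero network. Since $\eta$ can be taken arbitrarily small, the theorem follows. ∎

**Proof of Theorem 2.2.** For $n\ge5$, we have $p=1$. Corollary 3.5 and Theorem 4.6 give, for $1\le s<3$ and every $\eta>0$,

$$\big(B^2\log(2B)\big)^{-\frac{s}{3-s}}\lesssim E_s(B)\le\overline E_s(B)\lesssim B^{-\frac{2s}{3-s}+\eta}.$$

This proves the first claim. For $s>3$, extend $f\in\mathcal F_s$ to a $2\pi$-periodic function of $C^s$ norm $O(1)$. Theorem 4.4 and Lemma 4.3 approximate it to every accuracy by two-layer $\phi_*$-networks with $\overline\Lambda=O(1)$. This proves the second claim. ∎
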